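# MONOTONE HOMEOMORPHISMS, ASPLUND SPACES AND THE CONVERGENCE OF MAXIMAL MONOTONE OPERATORS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that a real Banach space is an Asplund space if and only if it can be mapped onto its dual by a monotone homeomorphism. In such a space, the maximal monotone operators of type (D) are exactly the nonempty closed limits of these homeomorphisms for bounded convergence. The main tool is a substitute for the duality mapping, available in every Banach space. With it the Minty–Rockafellar surjectivity theorem holds for all operators of type (D), and the resolvents are single-valued and continuous.

*2020 Mathematics Subject Classification.* Primary 47H05; Secondary 46B22, 49J53.

*Key words and phrases.* Asplund space, bounded convergence, duality mapping, maximal monotone operator, resolvent, Yosida regularization.

## 1. Introduction

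Much of the theory of a maximal monotone operator $M$ on a reflexive space $X$ rests on the identity
$$\operatorname{gph}M+\operatorname{gph}(-J)=X\times X^*,\tag{1.1}$$
where $J$ is the duality mapping ([15], [18], [20]). After a renorming ([22]), $J$ is a homeomorphism of $X$ onto $X^*$. Then (1.1) provides continuous resolvents, continuous Yosida regularizations and a description of graph convergence ([1], [4]). It is also the tool with which Penot and Zălinescu [16, Lemma 2.3] find nearby points of a graph when they prove the bounded convergence of sums. Other operators can replace $J$ in reflexive spaces ([2], [14]).

In a nonreflexive space, (1.1) fails for $M=0$ and every equivalent norm, by James' theorem [10]. For the operators of type (D), which include all subdifferentials of proper lower semicontinuous convex functions, there are approximate versions due to Gossez [7] and Marques Alves–Svaiter [13]. They do not define a resolvent. Fitzpatrick and Phelps [6] constructed approximants in general Banach spaces, but these are set-valued. Renorming cannot make $J$ single-valued even in Asplund spaces, since one of them has no equivalent Gâteaux differentiable norm (Haydon [9]).

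We show that these obstacles disappear when $J$ is replaced by a monotone operator which is not required to be a subdifferential. In every Banach space we construct an operator $B$ for which the analogue of (1.1) holds for all $M$ of type (D), with single-valued continuous resolvents (Theorem 3.1 and Corollary 3.2). This operator can be chosen single-valued and continuous precisely in Asplund spaces. In fact, *$X$ is an Asplund space if and only if there is a monotone homeomorphism of $X$ onto $X^*$* (Theorem 4.2). For operators of type (D) on Asplund spaces we then recover the Minty parametrization, the Yosida regularization and the description of graph convergence by resolvents. We also identify these operators as the bounded limits of monotone homeomorphisms (Theorem 5.2). The construction uses a well-ordering of $X$, and no uniform continuity is asserted.

Several classical ideas enter the proofs. Distances to a chain of subspaces were used as coordinates by Bernstein and Kadec (see [3]). Triangular summation operators have served in monotone operator theory since Gossez [8], usually as counterexamples. The identity in Lemma 2.1 is a discrete form of an integration by parts familiar from the Cramér–von Mises statistic. The repeated transfinite slicing in Section 4 is modelled on the selection method of Jayne and Rogers [11].

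## 2. A substitute for the duality mapping

Throughout, $X$ is a real Banach space, regarded as a subspace of $X^{**}$, and $U^*$ is the closed unit ball of $X^*$. Unless otherwise stated, topological terms refer to the norms. A multifunction $M:X\rightrightarrows X^*$ is *monotone* if $\langle x-y,x^*-y^*\rangle\ge0$ for all $(x,x^*),(y,y^*)\in\operatorname{gph}M$. We denote by $\mathfrak D(X)$ the set of maximal monotone operators $M$ such that
$$\inf_{(m,m^*)\in\operatorname{gph}M}\langle x^{**}-m,x^*-m^*\rangle\le0\qquad\forall (x^{**},x^*)\in X^{**}\times X^*.\tag{2.1}$$
This is Simons' condition (NI) [19]; by [12] it is equivalent to being of *type (D)*. Every maximal monotone operator on a reflexive space satisfies it, and so does every operator whose range is $X^*$. Note that $\mathfrak D(X)$ is invariant under the transformations of graphs
$$(x,x^*)\mapsto(u+\alpha x,\ u^*+\beta x^*),\qquad (u,u^*)\in X\times X^*,\quad\alpha\beta>0.\tag{2.2}$$

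Intervals of ordinals carry their order topology. If $v:[0,\theta]\to\mathbb R$ is continuous and $\sum_{\xi<\theta}|v_\xi-v_{\xi+1}|<\infty$, transfinite induction on $\beta$ gives
$$v_\alpha-v_\beta=\sum_{\alpha\le\xi<\beta}(v_\xi-v_{\xi+1})\qquad(\alpha\le\beta\le\theta).\tag{2.3}$$
This applies to continuous monotone functions, and to locally Lipschitz functions of finitely many of them.

We call *scale* a family $g=(g_\xi)_{\xi\le\theta}$ of sublinear functions on $X$, with $\theta$ a successor ordinal, such that $g_0=\|\cdot\|$, $g_\theta=0$, and $\xi\mapsto g_\xi(x)$ is nonincreasing and continuous for each $x$. Each $g_\xi$ is $1$-Lipschitz. We set
$$\varrho_g(x,y):=\sup_\xi|g_\xi(x)-g_\xi(y)|\le\|x-y\|,$$
$$\mu_\xi(x):=g_\xi(x)^2-g_{\xi+1}(x)^2,\qquad\Phi(x,y):=\sum_{\xi<\theta}\mu_\xi(x)g_\xi(y).$$
The functions $\mu_\xi$ are nonnegative and continuous, and their sum is the continuous function $\|\cdot\|^2$. Hence $x\mapsto(\mu_\xi(x))_\xi$ is continuous from $X$ into $\ell_1([0,\theta))$, and $\Phi$ is jointly continuous.

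The function $\Phi(x,\cdot)$ is sublinear. We define $B_gx$ to be its subdifferential at the point $x$:
$$B_gx:=\{x^*\in X^*\mid x^*\le\Phi(x,\cdot),\ \langle x,x^*\rangle=\Phi(x,x)\}.$$
This set is nonempty, convex and weak\* compact. Since $\Phi$ is continuous, $\operatorname{gph}B_g$ contains the norm $\times$ weak\* limits of its bounded nets.

**Lemma 2.1.** *Let $g$ be a scale, $x^*\in B_gx$ and $y^*\in B_gy$. Then*
$$\|x^*\|\le\|x\|^2,\qquad\langle x,x^*\rangle\ge\tfrac23\|x\|^3,\qquad\langle x-y,x^*-y^*\rangle\ge\tfrac16\varrho_g(x,y)^3.$$

*Proof.* The first inequality follows from $\Phi(x,\cdot)\le\|x\|^2\|\cdot\|$. For $a\ge b\ge0$ put $e(a,b):=\int_b^a2t(a-t)\,dt\ge0$. Then $(a^2-b^2)a=\frac23(a^3-b^3)+e(a,b)$, and (2.3) yields
$$\Phi(x,x)=\tfrac23\|x\|^3+\sum_\xi e\big(g_\xi(x),g_{\xi+1}(x)\big).\tag{2.4}$$
This proves the second inequality.

Let $h_\xi:=g_\xi(x)-g_\xi(y)$ and $s_\xi:=g_\xi(x)+g_\xi(y)$. By the definition of $B_g$,
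$$\langle x-y,x^*-y^*\rangle\ge\Phi(x,x)+\Phi(y,y)-\Phi(x,y)-\Phi(y,x)=\sum_\xi h_\xi(h_\xi s_\xi-h_{\xi+1}s_{\xi+1}).$$
Twice the general term of this sum equals
$$(h_\xi^2s_\xi-h_{\xi+1}^2s_{\xi+1})+h_\xi^2(s_\xi-s_{\xi+1})+s_{\xi+1}(h_\xi-h_{\xi+1})^2.$$
The first terms add up to $h_0^2s_0\ge0$, and the last ones are nonnegative. Moreover $s_\xi-s_{\xi+1}\ge|h_\xi-h_{\xi+1}|$, because $g_\xi(x)$ and $g_\xi(y)$ are both nonincreasing. By convexity, $|a|^3-|b|^3\le3a^2|a-b|$. Therefore, for every $\eta\le\theta$,
$$\langle x-y,x^*-y^*\rangle\ge\tfrac12\sum_{\xi\ge\eta}h_\xi^2|h_\xi-h_{\xi+1}|\ge\tfrac16\sum_{\xi\ge\eta}\big(|h_\xi|^3-|h_{\xi+1}|^3\big)=\tfrac16|h_\eta|^3.\qquad\square$$

For example, take $X=c_0$, $g_k(x)=\sup_{j\ge k}|x_j|$ for $k=0,1,\dots$, and $g_\omega=g_{\omega+1}=0$. Then $B_gx=(\mu_k(x)\operatorname{sign}x_k)_k$. This operator maps $c_0$ onto $\ell_1$: a sequence $y$ is the image of $x_k=\pm(\sum_{j\ge k}|y_j|)^{1/2}$, where the signs are those of the $y_k$.

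In general we need a richer scale. Let us say that a pseudometric on $X$ is *admissible* if it has the same Cauchy sequences as the norm. By interlacing sequences one sees that it is then a complete metric which defines the norm topology.

**Lemma 2.2.** *Every Banach space has a scale $g$ such that $\varrho_g$ is admissible.*

*Proof.* Let $(a_\xi)_{\xi<\kappa}$ be an enumeration of $X$ by ordinals, and put $a_\kappa:=0$. For $\eta\le\kappa$ and $\pi=(\xi_1,\dots,\xi_n)\in[0,\kappa]^n$, $n\ge0$, set
$$E_\eta:=\operatorname{span}\{a_\xi\mid\xi<\eta\},\quad F_\pi:=\operatorname{span}\{a_{\xi_1},\dots,a_{\xi_n}\},\quad d_{\pi,\eta}(x):=d(x,F_\pi+E_\eta).$$
The function $\eta\mapsto d_{\pi,\eta}(x)$ is nonincreasing and continuous, and it vanishes at $\kappa$. Choose a sequence $(e^*_{\pi,j})_{j\ge0}$ in $U^*$ with $e^*_{\pi,0}=0$ and $\sup_j\langle f,e^*_{\pi,j}\rangle=\|f\|$ for $f\in F_\pi$.

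For an $n$-tuple $r$ of positive rationals and $\pi\in[0,\kappa]^n$, define a seminorm $p^r_\pi$ recursively. It is $0$ for $n=0$, and
$$p^{(r,s)}_{(\pi,\eta)}:=p^r_\pi+s\,d_{\pi,\eta}.$$
We well-order $[0,\kappa]^n$ lexicographically. For a positive rational $s$ and $j\ge0$, put
$$G^{r,s,j}_\pi:=\sup\{p^r_\sigma+s\,e^*_{\sigma,j}\mid\sigma\in[0,\kappa]^n,\ \sigma\ge\pi\}.$$
For fixed $(r,s,j)$ this is a nonincreasing well-ordered family of sublinear functions. There are countably many such families. Enumerate them as $(G^k_\pi)_\pi$, $k\ge1$, and choose $c_k>0$ with $|G^k_\pi|\le c_k\|\cdot\|$ for all $\pi$.

The functions $2^{-k-1}(3\|\cdot\|+c_k^{-1}G^k_\pi)$ lie between $2^{-k}\|\cdot\|$ and $2^{1-k}\|\cdot\|$. List first the norm, and then these functions for $k=1,2,\dots$ in turn. At each limit position insert the infimum of the preceding functions, which is again sublinear. End the list with two zero functions. We obtain a scale $g$.

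Let $(x_m)$ be a $\varrho_g$-Cauchy sequence. Then $(\|x_m\|)$ converges, so that $\|x_m\|\le R$ for some $R>0$. Moreover, for each $(r,s,j)$, the sequence $(G^{r,s,j}_\pi(x_m))_m$ converges uniformly in $\pi$. We have to show that $(x_m)$ is a Cauchy sequence for the norm.

Call $\pi\in[0,\kappa]^n$ *visible* if there are $r$ and $\delta>0$ such that, for all large $m$,
$$p^r_\sigma(x_m)\le p^r_\pi(x_m)-\delta\qquad\forall\sigma\in[0,\kappa]^n,\ \sigma>\pi.$$
The empty tuple is visible. Let $\pi$ be visible, and take a positive rational $s$ with $2sR<\delta$. For large $m$ and all $j$ and $\eta$,
$$G^{r,s,j}_\pi(x_m)=p^r_\pi(x_m)+s\langle x_m,e^*_{\pi,j}\rangle,\qquad G^{(r,s),1,0}_{(\pi,\eta)}(x_m)=p^r_\pi(x_m)+s\,d_{\pi,\eta}(x_m).$$
The case $j=0$ shows that $(p^r_\pi(x_m))_m$ converges. Hence $(\langle x_m,e^*_{\pi,j}\rangle)_m$ converges for every $j$, and $d_{\pi,\eta}(x_m)$ converges uniformly in $\eta$ to some $D_\pi(\eta)$. The function $D_\pi$ is continuous and $D_\pi(\kappa)=0$.

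Fix $t>0$, and let $\eta(\pi)$ be the least $\eta$ with $D_\pi(\eta)<t$. By continuity it is not a limit ordinal. Suppose that $\eta(\pi)=\xi+1$. We claim that $\pi':=(\pi,\xi)$ is visible, with the weights $(r,s)$. Indeed, consider the difference
$$p^{(r,s)}_{\pi'}(x_m)-p^{(r,s)}_{(\sigma,\eta)}(x_m).$$
When $\sigma>\pi$, it is at least $\delta-sR>0$ for large $m$. When $\sigma=\pi$ and $\eta>\xi$, it is at least $s\big(d_{\pi,\xi}(x_m)-d_{\pi,\xi+1}(x_m)\big)$, which tends to $s\big(D_\pi(\xi)-D_\pi(\xi+1)\big)>0$. This proves the claim. Since $F_{\pi'}+E_\xi=F_\pi+E_{\xi+1}$, we have $D_{\pi'}(\xi)<t$, and so $\eta(\pi')<\eta(\pi)$.

As ordinals cannot decrease indefinitely, some visible $\pi$ satisfies $\eta(\pi)=0$. For large $m$ there are then $f_m\in F_\pi$ with $\|x_m-f_m\|<t$. Any two cluster points $f,f'$ of $(f_m)$ satisfy $\langle f-f',e^*_{\pi,j}\rangle\le2t$ for all $j$, whence $\|f-f'\|\le2t$. Since $(f_m)$ is bounded and $F_\pi$ is finite dimensional, $\limsup_{m,l\to\infty}\|x_m-x_l\|\le4t$. As $t$ is arbitrary, the lemma is proved. $\square$

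The next lemma will take the place of weak compactness.

**Lemma 2.3.** *Let $g$ be a scale with $\varrho_g$ admissible, let $(x_i)_{i\in I}$ be a bounded family in $X$, and let $\mathcal U$ be an ultrafilter on $I$. If*
$$\lim_{i,\mathcal U}\Phi(x_i,x_i)\le\lim_{i,\mathcal U}\lim_{j,\mathcal U}\Phi(x_j,x_i),\tag{2.5}$$
*then $(x_i)$ converges in norm along $\mathcal U$.*

*Proof.* All limits are taken along $\mathcal U$. Let $u_\xi:=\lim_ig_\xi(x_i)$. Put $\bar u_\xi:=\inf_{\eta<\xi}u_\eta$ if $\xi$ is a limit ordinal, and $\bar u_\xi:=u_\xi$ otherwise. Then $\bar u$ is continuous and nonincreasing, $\bar u\ge u$, and $\bar u_\theta=0$. Set $\nu_\xi:=\bar u_\xi^2-\bar u_{\xi+1}^2$.

For every $v\in C[0,\theta]$ we have
$$\lim_j\sum_\xi\mu_\xi(x_j)v_\xi=\sum_\xi\nu_\xi v_\xi.$$
Indeed, if $v$ is the characteristic function of $[\eta,\theta]$ and $\eta$ is $0$ or a successor, both sides equal $u_\eta^2$. These functions span a dense subspace by the Stone–Weierstrass theorem, and the sums $\sum_\xi\mu_\xi(x_j)$ are bounded.

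We take $v_\xi=g_\xi(x_i)$ and pass to the limit in $i$, which is legitimate because $(\nu_\xi)$ is summable. This gives
$$\lim_i\lim_j\Phi(x_j,x_i)=\sum_\xi\int_{u_{\xi+1}}^{\bar u_\xi}2t\,u_\xi\,dt=\tfrac23u_0^3+\sum_\xi e(u_\xi,u_{\xi+1})-\sum_\xi\int_{u_\xi}^{\bar u_\xi}2t(t-u_\xi)\,dt.$$
On the other hand, passing to the limit in finite partial sums of (2.4), we get
$$\lim_i\Phi(x_i,x_i)\ge\tfrac23u_0^3+\sum_\xi e(u_\xi,u_{\xi+1}).$$
Thus (2.5) forces $u=\bar u$, so that $u$ is continuous.

Given $\varepsilon>0$, cover the compact space $[0,\theta]$ by finitely many closed intervals on each of which $u$ varies by at most $\varepsilon$. Convergence at their endpoints and monotonicity give $\lim_i\sup_\xi|g_\xi(x_i)-u_\xi|\le\varepsilon$. Hence $(x_i)$ is $\varrho_g$-Cauchy along $\mathcal U$. It converges because $\varrho_g$ is complete and defines the norm topology. $\square$

## 3. Surjectivity results

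We call *kernel* a multifunction $B:X\rightrightarrows X^*$ with nonempty values and the following properties.

**(K1)** $\|x^*\|\le\|x\|^2$ and $\langle x,x^*\rangle\ge\frac23\|x\|^3$ whenever $x^*\in Bx$.

**(K2)** There is an admissible metric $\varrho$ such that $\langle x-y,x^*-y^*\rangle\ge\frac16\varrho(x,y)^3$ whenever $x^*\in Bx$ and $y^*\in By$.

**(K3)** For every $M\in\mathfrak D(X)$ there is $x\in X$ with $0\in Mx+Bx$.

Our a priori bounds will come from the following consequence of (K1):
$$x^*\in Bx,\ \ \langle x-u,x^*-u^*\rangle\le0\ \Longrightarrow\ \tfrac23\|x\|^3\le\|u\|\,\|x\|^2+\|u^*\|(\|x\|+\|u\|).\tag{3.1}$$
In particular, such pairs $(x,x^*)$ stay bounded when $(u,u^*)$ does.

We also use the Debrunner–Flor lemma in Browder's set-valued form [5]. Let $K$ be a nonempty compact convex subset of a finite dimensional space $Y$, let $S\subset K\times Y^*$ be monotone, and let $Q:K\rightrightarrows Y^*$ have nonempty convex values and compact graph. Then some $(x,x^*)\in\operatorname{gph}Q$ satisfies $\langle x-m,x^*-m^*\rangle\ge0$ for all $(m,m^*)\in S$.

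**Theorem 3.1.** *If $g$ is a scale and $\varrho_g$ is admissible, then $B_g$ is a kernel. In particular, every Banach space has a kernel.*

*Proof.* By Lemmas 2.1 and 2.2, only (K3) has to be proved. Let $M\in\mathfrak D(X)$ and fix $(m_0,m_0^*)\in\operatorname{gph}M$. Let $I$ be the set of finite subsets of $\operatorname{gph}M$ containing this point, directed by inclusion.

For $i\in I$, let $K$ be the convex hull of the first components of the elements of $i$, and let $Y:=\operatorname{span}K$. Apply the Debrunner–Flor lemma with $S:=\{(m,m^*|_Y)\mid(m,m^*)\in i\}$ and $Qx:=\{-b^*|_Y\mid b^*\in B_gx\}$. We obtain $x_i\in X$ and $b_i^*\in B_gx_i$ such that
$$\langle x_i-m,\,b_i^*+m^*\rangle\le0\qquad\forall(m,m^*)\in i.\tag{3.2}$$
By (3.1), with $(u,u^*)=(m_0,-m_0^*)$, the families $(x_i)$ and $(b_i^*)$ are bounded.

Take an ultrafilter on $I$ containing all the tails, and let $x^{**}\in X^{**}$ and $b^*\in X^*$ be the weak\* limits of these families along it. Since $\langle x_i,b_i^*\rangle=\Phi(x_i,x_i)$, relation (3.2) gives
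$$\lim_i\Phi(x_i,x_i)\le\langle x^{**},b^*\rangle+\langle x^{**}-m,-b^*-m^*\rangle\qquad\forall(m,m^*)\in\operatorname{gph}M.$$
Taking the infimum and using (2.1), we get
$$\lim_i\Phi(x_i,x_i)\le\langle x^{**},b^*\rangle=\lim_i\lim_j\langle x_i,b_j^*\rangle\le\lim_i\lim_j\Phi(x_j,x_i).$$

By Lemma 2.3, $(x_i)$ converges in norm to some $x\in X$. Hence $b^*\in B_gx$, and we may pass to the limit in (3.2). The maximality of $M$ then yields $-b^*\in Mx$. $\square$

**Corollary 3.2.** *Let $B$ be a kernel on a Banach space $X$ and let $M:X\rightrightarrows X^*$ be monotone.*

(a) *$M\in\mathfrak D(X)$ if and only if $\operatorname{gph}M+\operatorname{gph}(-\lambda B)=X\times X^*$ for every $\lambda>0$.*

(b) *If $M\in\mathfrak D(X)$ and $\lambda>0$, then $(M+\lambda B)^{-1}$ is a single-valued continuous mapping from the whole of $X^*$ into $X$.*

*Proof.* (a) Let $M\in\mathfrak D(X)$ and $(y,y^*)\in X\times X^*$. By (2.2), we may apply (K3) to the operator with graph $\{(y-m,\lambda^{-1}(y^*-m^*))\mid(m,m^*)\in\operatorname{gph}M\}$. This gives
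$$(y,y^*)=(m,m^*)+(w,-\lambda w^*),\qquad m^*\in Mm,\quad w^*\in Bw.\tag{3.3}$$

Conversely, assume that such decompositions always exist. If $\operatorname{gph}M\cup\{(y,y^*)\}$ is monotone, then (3.3) gives $\langle w,w^*\rangle\le0$, so that $w=0$ and $w^*=0$. Thus $M$ is maximal. Given $(x^{**},y^*)\in X^{**}\times X^*$, use (3.3) with $y=0$ to get
$$\langle x^{**}-m,y^*-m^*\rangle=-\lambda\langle x^{**}+w,w^*\rangle\le\lambda\big(\|x^{**}\|\,\|w\|^2-\tfrac23\|w\|^3\big)\le\tfrac\lambda3\|x^{**}\|^3.$$
Letting $\lambda\to0$ we obtain (2.1).

(b) Applying (K3) to $\lambda^{-1}(M-y^*)$, we see that the inclusion $y^*\in Mx+\lambda Bx$ has a solution. Comparing with a fixed point of $\operatorname{gph}M$ and using (3.1), we see that the solutions stay bounded when $y^*$ does. If $x_1,x_2$ are solutions for $y_1^*,y_2^*$, then
$$\tfrac\lambda6\varrho(x_1,x_2)^3\le\langle x_1-x_2,y_1^*-y_2^*\rangle.$$
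Uniqueness and continuity follow. $\square$

## 4. Continuous kernels and Asplund spaces

Recall that $X$ is an *Asplund space* if and only if each of its separable subspaces has a separable dual. In that case every nonempty weak\* compact convex subset of $X^*$ is the weak\* closed convex hull of its weak\* strongly exposed points (see [17]). By a *continuous kernel* we mean a kernel which is single-valued and continuous.

**Proposition 4.1.** *Every Asplund space has a continuous kernel.*

*Proof.* A scale $g$ consists of the support functions of the weak\* compact convex sets $C_\xi:=\{x^*\mid x^*\le g_\xi\}$. These decrease from $U^*$ to $\{0\}$, and $C_\xi=\bigcap_{\eta<\xi}C_\eta$ at limit ordinals. Conversely, any such family of sets defines a scale, the last set being repeated if necessary. We call the sets $L_\xi:=C_\xi\setminus C_{\xi+1}$ the *layers* of $g$.

The function $\Phi(x,\cdot)$ is the support function of the weak\* compact convex set $\sum_\xi\mu_\xi(x)C_\xi$. Hence every $b^*\in B_gx$ is a sum $\sum_\xi\mu_\xi(x)y_\xi^*$, where $y_\xi^*\in C_\xi$ and $\langle x,y_\xi^*\rangle=g_\xi(x)$ whenever $\mu_\xi(x)>0$. For these indices $g_\xi(x)>g_{\xi+1}(x)$. Therefore
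$$b^*=\sum_{\mu_\xi(x)>0}\mu_\xi(x)y_\xi^*\qquad\text{with }y_\xi^*\in L_\xi.\tag{4.1}$$

Let $D\subsetneq C$ be weak\* compact convex sets and let $\varepsilon>0$. Some weak\* strongly exposed point of $C$ lies outside $D$. So there is a nonempty weak\* open slice of $C$ which misses $D$ and has diameter at most $\varepsilon$. Removing it leaves a weak\* compact convex set containing $D$. If we repeat this operation transfinitely, taking intersections at limit stages, we arrive at $D$. Doing so between all consecutive sets $C_\xi$ and $C_{\xi+1}$, we refine any scale to one whose layers have diameter at most $\varepsilon$.

Start from a scale $g$ with $\varrho:=\varrho_g$ admissible. Choose successive refinements $g^1,g^2,\dots$ such that the layers of $g^k$ have diameter at most $1/k$. Since $\varrho(x,y)\le\varrho_{g^k}(x,y)\le\|x-y\|$, Theorem 3.1 shows that each $B_k:=B_{g^k}$ is a kernel. All of them satisfy (K2) with the same metric $\varrho$.

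Pick a point $z^*_{k,\xi}$ in each nonempty layer of $g^k$. With $\mu^k_\xi$ denoting the weights of $g^k$, set
$$A_kx:=\sum_\xi\mu^k_\xi(x)z^*_{k,\xi}.$$
This mapping is continuous, because the weights depend continuously on $x$ in $\ell_1$. Let $l\ge k$. By (2.3), the weights of the layers of $g^l$ which subdivide the $\xi$-th layer of $g^k$ add up to $\mu^k_\xi(x)$. Thus (4.1) yields
$$\|b^*-A_kx\|\le\|x\|^2/k\qquad\forall b^*\in B_lx,\quad l\ge k.$$
In particular $\|A_lx-A_kx\|\le2\|x\|^2/k$. So $(A_k)$ converges uniformly on bounded sets to a continuous mapping $B$, and
$$\|b^*-Bx\|\le3\|x\|^2/k\qquad\forall b^*\in B_kx.\tag{4.2}$$
Properties (K1) and (K2) pass to the limit.

Let $M\in\mathfrak D(X)$, and choose $(x_k,x_k^*)\in\operatorname{gph}M$ with $-x_k^*\in B_kx_k$. By (3.1) the sequence $(x_k)$ is bounded, and by (4.2) we have $y_k^*:=x_k^*+Bx_k\to0$. Then
$$\tfrac16\varrho(x_k,x_l)^3\le\langle x_k-x_l,y_k^*-y_l^*\rangle\to0\qquad(k,l\to\infty).$$
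Hence $(x_k)$ converges to some $x$, and $x_k^*\to-Bx$. Since $\operatorname{gph}M$ is closed, $0\in Mx+Bx$. $\square$

For the converse we need two known facts about operators of type (D) ([7], [13]; see also [23]). First, $\mathfrak D(X)$ contains the subdifferentials of proper lower semicontinuous convex functions, and it contains $M+N$ whenever $M,N\in\mathfrak D(X)$ and $\operatorname{dom}M=X$. Second, if $M\in\mathfrak D(X)$ and $\varepsilon>0$, the range of $M+\varepsilon J$ is dense in $X^*$, where $J:=\partial\frac12\|\cdot\|^2$.

**Theorem 4.2.** *For a Banach space $X$ the following assertions are equivalent:*

(a) *$X$ is an Asplund space;*

(b) *$X$ has a continuous kernel;*

(c) *there is a monotone homeomorphism of $X$ onto $X^*$;*

(d) *there is a continuous monotone mapping of $X$ onto $X^*$.*

*Proof.* (a)$\Rightarrow$(b) is Proposition 4.1, (b)$\Rightarrow$(c) is Corollary 3.2(b) with $M=0$, and (c)$\Rightarrow$(d) is trivial.

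Let $T$ be as in (d); we may assume that $T0=0$. Being continuous and everywhere defined, $T$ is maximal monotone. Being onto, it belongs to $\mathfrak D(X)$. The monotone operator $T^{-1}:X^*\rightrightarrows X^{**}$ has full domain, so it is locally bounded (see [17]). Thus there are $r,R>0$ such that
$$\|Tx\|\le r\ \Longrightarrow\ \|x\|\le R.\tag{4.3}$$

Let $E_0$ be a separable subspace of $X$. Since $T$ is continuous, we can choose separable subspaces $E_0\subset E_1\subset\cdots$ such that $\|Tx|_{E_{k+1}}\|=\|Tx\|$ for all $x\in E_k$. Let $E$ be the closure of their union. Then $\|Tx|_E\|=\|Tx\|$ for all $x\in E$.

Let $\|y^*\|\le r/4$ and $0<\varepsilon\le r/4$. We apply the facts recalled above to $T+\partial\iota_E$, where $\iota_E$ is the indicator function of $E$. They provide $x\in E$ and $j^*\in Jx$ such that
$$\|(Tx+\varepsilon j^*-y^*)|_E\|\le\varepsilon.$$
Evaluating at $x$ and using $\langle x,Tx\rangle\ge0$, we get $\varepsilon\|x\|\le\|y^*\|+\varepsilon\le r/2$. Consequently
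$$\|Tx\|=\|Tx|_E\|\le\varepsilon\|x\|+\|y^*\|+\varepsilon\le r.$$
Now (4.3) gives $\|x\|\le R$, whence $\|(Tx-y^*)|_E\|\le\varepsilon(R+1)$.

It follows that the closure of the separable set $\{Tx|_E\mid x\in E\}$ contains a ball of $E^*$. So $E^*$ is separable, and so is its quotient $E_0^*$. $\square$

Monotonicity cannot be omitted from (c). Indeed, infinite dimensional Banach spaces with the same density character are homeomorphic [21], so the non-Asplund space $\ell_1\oplus\ell_2(\mathbb R)$ is homeomorphic to its dual.

**Corollary 4.3.** *Let $B$ be a continuous kernel on an Asplund space $X$ and let $M\in\mathfrak D(X)$. Then $(x,x^*)\mapsto x^*+Bx$ is a homeomorphism of $\operatorname{gph}M$ onto $X^*$. In particular, the graph of the subdifferential of any proper lower semicontinuous convex function on $X$ is homeomorphic to $X$.*

*Proof.* The inverse mapping sends $y^*$ to $(x,y^*-Bx)$, where $x=(M+B)^{-1}y^*$. It is continuous by Corollary 3.2(b). $\square$

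## 5. Applications to the convergence of operators

In this section $X$ is an Asplund space and $B$ is a continuous kernel on it. Thus $B$ is a homeomorphism of $X$ onto $X^*$. By (K1), $\frac23\|x\|^2\le\|Bx\|\le\|x\|^2$, so both $B$ and $B^{-1}$ are bounded on bounded sets.

As in [16], a sequence of sets $(S_n)$ *converges boundedly* to $S$ if $d(z_n,S_n)\to0$ for every bounded sequence $(z_n)$ in $S$, and $d(z_n,S)\to0$ for every bounded sequence with $z_n\in S_n$. We then write $(S_n)\xrightarrow{b}S$. For operators this refers to their graphs.

**Proposition 5.1.** *Let $M\in\mathfrak D(X)$ and, for $\lambda>0$, let $M_\lambda:=(M^{-1}+\lambda B^{-1})^{-1}$.*

(a) *$M_\lambda$ is a continuous monotone mapping from the whole of $X$ into $X^*$.*

(b) *$(M_{\lambda_n})\xrightarrow{b}M$ whenever $\lambda_n\to0$.*

(c) *For every $x\in\operatorname{dom}M$, $M_\lambda x$ converges in norm to a point of $Mx$ as $\lambda\to0$.*

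*Proof.* (a) The elements of $M_\lambda x$ are the points $Bw$ such that
$$Bw\in M(x-\lambda w).\tag{5.1}$$
A solution $w$ exists by (K3), applied to the operator with graph $\{(\lambda^{-1}(x-m),-m^*)\mid(m,m^*)\in\operatorname{gph}M\}$. By (3.1), the solutions stay bounded when $x$ does. If $w_1,w_2$ correspond to $x_1,x_2$, then
$$\langle x_1-x_2,Bw_1-Bw_2\rangle\ge\lambda\langle w_1-w_2,Bw_1-Bw_2\rangle\ge\tfrac\lambda6\varrho(w_1,w_2)^3.$$
Hence $M_\lambda$ is monotone, single-valued and continuous.

(b) We have $\operatorname{gph}M_\lambda=\{(m+\lambda B^{-1}m^*,m^*)\mid(m,m^*)\in\operatorname{gph}M\}$, and $B^{-1}$ is bounded on bounded sets.

(c) Let $w_\lambda$ solve (5.1). By monotonicity,
$$\langle w_\lambda,Bw_\lambda-y^*\rangle\le0\qquad\forall y^*\in Mx,\tag{5.2}$$
so that $(w_\lambda)$ is bounded. Take any ultrafilter on $(0,\infty)$ converging to $0$, and let $x^*$ be the weak\* limit of $Bw_\lambda$ along it. By (5.1) and maximality, $x^*\in Mx$. With $w:=B^{-1}x^*$, relations (K2) and (5.2) give
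$$\tfrac16\varrho(w_\lambda,w)^3\le\langle w_\lambda-w,Bw_\lambda-x^*\rangle\le-\langle w,Bw_\lambda-x^*\rangle\to0.$$
Thus $w_\lambda\to w$ along the ultrafilter. The limit satisfies $Bw\in Mx$ and $\langle w,Bw-y^*\rangle\le0$ for all $y^*\in Mx$. By (K2) at most one point has these properties, so the limit does not depend on the ultrafilter. $\square$

**Theorem 5.2.** *Let $X$ be an Asplund space and let $M:X\rightrightarrows X^*$ have a nonempty closed graph. Then $M$ is maximal monotone of type (D) if and only if there are monotone homeomorphisms $T_n$ of $X$ onto $X^*$ such that $(T_n)\xrightarrow{b}M$.*

*Proof.* Let $M\in\mathfrak D(X)$, $\lambda:=1/n$ and $N:=M+\lambda B$. By Corollary 3.2(b), $N^{-1}$ is a continuous monotone mapping defined on the whole of $X^*$. Hence $N$ is maximal monotone and onto, so that $N\in\mathfrak D(X)$. By Proposition 5.1(a), $T_n:=N_\lambda$ is a continuous monotone mapping on $X$. Its inverse $N^{-1}+\lambda B^{-1}$ is a continuous mapping on $X^*$. So $T_n$ is a homeomorphism of $X$ onto $X^*$.

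The graph of $T_n$ is obtained from that of $M$ by applying successively
$$(x,x^*)\mapsto(x,x^*+\lambda Bx)\qquad\text{and}\qquad(x,x^*)\mapsto(x+\lambda B^{-1}x^*,x^*).$$
As $\lambda\to0$, these bijections and their inverses tend to the identity uniformly on bounded sets. Therefore $(T_n)\xrightarrow{b}M$.

Conversely, let $(T_n)\xrightarrow{b}M$, where the $T_n$ are monotone homeomorphisms onto $X^*$. Then $M$ is monotone and $T_n\in\mathfrak D(X)$. Fix $(y,y^*)\in X\times X^*$ and $\lambda>0$. By Corollary 3.2(a) there are $w_n\in X$ such that
$$(x_n,x_n^*):=(y-w_n,\ y^*+\lambda Bw_n)\in\operatorname{gph}T_n.$$
Since $\operatorname{gph}M$ is nonempty, the graphs of the $T_n$ meet a fixed bounded set. So $(w_n)$ is bounded by (3.1), and $d((x_n,x_n^*),\operatorname{gph}M)\to0$. The monotonicity of $M$ now gives
$$\limsup_{n,k\to\infty}\tfrac\lambda6\varrho(w_n,w_k)^3\le-\liminf_{n,k\to\infty}\langle x_n-x_k,x_n^*-x_k^*\rangle\le0.$$
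Thus $(w_n)$ converges to some $w$, and $(y-w,y^*+\lambda Bw)$ belongs to the closed set $\operatorname{gph}M$. By Corollary 3.2(a), $M\in\mathfrak D(X)$. $\square$

Finally, the resolvents describe graph convergence as they do in reflexive spaces ([1]). Recall that maximal monotone operators $M_n$ *graph-converge* to a maximal monotone operator $M$ if every point of $\operatorname{gph}M$ is the limit of a sequence of points $z_n\in\operatorname{gph}M_n$.

**Corollary 5.3.** *Let $B$ be a continuous kernel on an Asplund space $X$, and let $M,M_n\in\mathfrak D(X)$. Then $(M_n)$ graph-converges to $M$ if and only if $(M_n+B)^{-1}y^*\to(M+B)^{-1}y^*$ for every $y^*\in X^*$.*

*Proof.* Put $x_n:=(M_n+B)^{-1}y^*$ and $x:=(M+B)^{-1}y^*$. If $x_n\to x$, then the points $(x_n,y^*-Bx_n)\in\operatorname{gph}M_n$ converge to $(x,y^*-Bx)$. By Corollary 4.3, every point of $\operatorname{gph}M$ has this form.

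Conversely, let $(u_n,u_n^*)\in\operatorname{gph}M_n$ converge to $(x,y^*-Bx)$. Then $\langle x_n-u_n,Bx_n-y^*+u_n^*\rangle\le0$, so $(x_n)$ is bounded by (3.1), and
$$\tfrac16\varrho(x_n,u_n)^3\le\langle x_n-u_n,Bx_n-Bu_n\rangle\le\langle x_n-u_n,y^*-u_n^*-Bu_n\rangle\to0.$$
Since $\varrho(u_n,x)\to0$, we conclude that $x_n\to x$. $\square$
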